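# Exact Asymptotic Information in Local Ranks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $Y_i=f(i/n)+E_i$ $(1\le i\le n)$, where the errors are i.i.d. with a positive density of finite Fisher information. Suppose that only the ranks within windows of $m$ consecutive observations are available. For trends with a square integrable derivative and windows with $m/\log n\to\infty$, we prove that this experiment is locally asymptotically normal at the constant functions, and we determine its information. The formula is explicit apart from one universal constant, which is given by a variational problem for a planar Poisson process. We also construct multiscale tests of monotonicity from these ranks, with guaranteed level in finite samples.

**Keywords and phrases.** homogenization, local asymptotic normality, monotonicity, multiscale testing, order polytope, ordinal pattern

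# 1 Introduction

Consider observations
$$Y_i=f(x_i)+E_i,\qquad x_i=i/n,\quad 1\le i\le n, \tag{1.1}$$
with independent errors having distribution function $G$. Unless stated otherwise we assume that
$$G\text{ has an absolutely continuous density }g>0\text{ on }\mathbb R,\qquad I(G):=\int (g')^2/g<\infty. \tag{1.2}$$
Let $R_{jk}(i)$ denote the rank of $Y_i$ among $Y_{j+1},\dots,Y_k$. Dümbgen (2002) used linear statistics of these *local ranks* to find regions of increase and decrease of $f$. He also suggested a cap $k-j\le m$ on the window length. Our aim is to find out how much information is left after such a cap, whatever is done with the local ranks afterwards.

The local ranks with $k-j\le m$ generate the $\sigma$-field
$$\mathcal R:=\sigma\big(1\{Y_i<Y_j\}:|i-j|<m\big).$$
Let $P_f$ be their joint law. Put $U_i:=G(E_i)$ and
$$q:=-(g'/g)\circ G^{-1},\qquad J:=g\circ G^{-1},$$
so that $J'=-q$ and $J(0)=J(1)=0$. The score of the family $(P_{\theta f})_\theta$ at $\theta=0$ is
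$$\Delta_n(f):=\sum_{i=1}^n f(x_i)\,\mathbb E_0\big(q(U_i)\mid\mathcal R\big).$$
Let $e_0:=1$ and $e_k(x):=\sqrt2\cos(\pi kx)$. Write $\hat f_k,\hat q_l$ for the coefficients of $f,q$ in this basis of $L^2[0,1]$, and define
$$\mathcal I_n(f):=n\sum_{k,l\ge1}\hat f_k^2\,\hat q_l^2\;\frac{\kappa m^4k^2}{\kappa m^4k^2+n^2l^2}. \tag{1.3}$$
The number $\kappa\in(0,\infty)$ is defined in Section 2. It depends on none of $f,G,m,n$. Our main result is the following.

**Theorem 1.1** *Assume (1.2). Let $f$ be nonconstant and absolutely continuous with $f'\in L^2[0,1]$. Let $n\to\infty$ with $m\le n$ and $m/\log n\to\infty$. Then*
$$\operatorname{Var}_0(\Delta_n(f))\,/\,\mathcal I_n(f)\to1 .$$
*If $\theta_n^2\,\mathcal I_n(f)\to\tau^2<\infty$, then under $P_0$,*
$$\log\frac{dP_{\theta_nf}}{dP_0}=\theta_n\Delta_n(f)-\frac{\tau^2}{2}+o_p(1),\qquad \theta_n\Delta_n(f)\to_{\mathcal L}N(0,\tau^2).$$

For $m=n$ this is the classical theorem of Hájek and Šidák (1967), with information $nI(G)\|f-\int f\|^2$. (Unmarked norms are $L^2$-norms.) When $m^2/n$ has a finite positive limit, every pair of frequencies of the trend and of the score function is damped by its own factor. For $m=o(\sqrt n)$, monotone convergence in (1.3) gives
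$$\mathcal I_n(f)\sim\kappa\,\frac{m^4}{n}\,\|f'\|^2\int g^3 , \tag{1.4}$$
because $\sum_l\hat q_l^2/(\pi l)^2=\|J\|^2=\int g^3$. In this range the errors enter through $\int g^3$ instead of their Fisher information.

Ranks within *disjoint* windows carry information $O(m^2/n)$ only, so nearly all of (1.4) comes from the overlaps. The intuitive reason is transitivity. Within distance $m$ of a given observation there is typically another one whose quantile is larger by about $1/m$. Chains of such steps compare observations at distances of order $m^2$.

Tests based on comparisons of nearby observations have a long history; see Stuart (1956) for early efficiency calculations. In time series analysis the local ranks are called ordinal patterns (Bandt and Pompe 2002). Recent procedures for trends and changes are due to Romano and Tirlea (2024), Betken, Micali and Schmidt-Hieber (2025) and Alhakim (2026). These papers study particular sums over windows, whereas Theorem 1.1 describes the likelihood of all windows jointly. Work on ranking from comparison graphs, such as Shah et al. (2016), assumes fresh noise in each comparison, so that transitivity is absent. We know of no earlier formula of the type (1.3).

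Under $P_0$ and given $\mathcal R$, the vector $(U_i)$ is uniformly distributed on an order polytope in the sense of Stanley (1986). We treat it as a random surface. Its variances are expressed through an elliptic equation as in Helffer and Sjöstrand (1994), and this equation is then homogenized. That strategy is due to Naddaf and Spencer (1997) and Giacomin, Olla and Spohn (2001) for uniformly convex lattice interactions. Here the interactions are hard constraints on a random graph. We also use the projection argument of Kipnis and Varadhan (1986) and a localization device of Giunti, Gu and Mourrat (2022).

Section 2 defines $\kappa$. Section 3 gives the power envelope and a finite-sample information bound. Section 4 treats simultaneous inference about monotonicity and local extrema. Auxiliary results are collected in Section 5, and Section 6 contains the proofs.

# 2 The constant $\kappa$

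Take a graph on $\{1,\dots,N\}$ and a cube $(a,b)^N$. The hyperplanes $\{u_i=u_j\}$, one for each edge, cut the cube into open convex *cells*. We consider vector fields $w=(w_i)_{i\le N}$ which belong to the Sobolev space $H^1$ on each cell. They may jump between cells.

Such a field is *compatible* if, on every facet lying in some $\{u_i=u_j\}$, the traces satisfy $w_i=w_j$. It is *admissible* if moreover $w_i=0$ on the facets lying in $\{u_i=a\}$ or $\{u_i=b\}$. Thus an admissible field is tangential to the boundary of each cell. Compatibility is preserved when one Lipschitz function is applied componentwise to several compatible fields.

Now let $\omega$ be a configuration of points $p=(p_1,p_2)$ in the plane. Call $p_2$ the height of $p$, and join $p,p'$ by an edge if $|p_1-p_1'|<1$. A *local field* is a bounded measurable function $\chi(p)=\chi(\omega,p)$, $p\in\omega$, with three properties:

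- It is invariant under joint translations of $\omega$ and $p$.
- For some $r<\infty$, it depends only on the points in $p+[-r,r]^2$.
- For finite $\omega$ and almost all abscissae, $(\chi(p))_{p\in\omega}$ is an $H^1$-function of the heights on each cell of each cube.

Let $\partial_{p'}$ be the derivative with respect to the height of $p'$, and let $D\chi(p):=(\partial_{p'}\chi(p))_{p'\in\omega}$. For a translation invariant function $a(\omega,p)$ put $\langle a\rangle:=\mathbb E\,a(\omega\cup\{0\},0)$, where $\omega$ is a Poisson process on $\mathbb R^2$ with unit intensity.

A *corrector* is a local field $\chi$ such that $(p_1+\chi(p))_{p\in\omega}$ is compatible and $\kappa(\chi):=\langle|D\chi|^2\rangle$ is finite. We set
$$\kappa:=\inf\{\kappa(\chi):\chi\text{ a corrector}\}. \tag{2.1}$$

**Theorem 2.1** $0<\kappa<\infty$.

We do not know a closed form for $\kappa$.

**Remark.** Let $\varsigma(p):=(-p_1,p_2)$. If $\chi$ is a corrector, so is $-\chi(\varsigma\omega,\varsigma p)$. Averaging the two does not increase $\kappa(\chi)$. We always use such symmetrized correctors. They satisfy
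$$\langle\partial_p\chi(p)\rangle=0. \tag{2.2}$$

# 3 Asymptotic power

Theorem 1.1, the Neyman–Pearson lemma and Le Cam's third lemma give the power envelope. Let $\Phi$ be the standard normal distribution function.

**Corollary 3.1** *In Theorem 1.1 let $\theta_n>0$ and $\tau>0$. Any sequence of level-$\alpha$ tests of $P_0$ based on the local ranks has limiting power at most $\Phi(\tau-\Phi^{-1}(1-\alpha))$ against $P_{\theta_nf}$. The test which rejects for large $\Delta_n(f)$ attains this bound.*

The optimal test uses $f$ and $q$, but its null distribution is the same for all continuous error laws.

**Hyperbolic secant errors.** For $g(y)=1/(\pi\cosh y)$ one has $q(u)=-\cos\pi u$. If $m^2/n\to\lambda<\infty$, the efficiency of local ranks relative to full ranks for the trend $e_k$ is $\kappa\lambda^2k^2/(1+\kappa\lambda^2k^2)$.

**Fixed alternatives.** If $m\sim cn^{1/4}$, one may take $\theta_n=1$. Then $P_f$ and $P_0$ are contiguous for a fixed $f$, and $\tau^2=\kappa c^4\|f'\|^2\int g^3$. The last factor is $1/30$ for logistic errors and $1/(2\pi\sqrt3)$ for standard Gaussian errors.

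The next bound holds for every sample size and at every regression function. We identify a function with its vector of values at the design points. Let $d_H^2(P,Q):=1-\int\sqrt{dP\,dQ}$ and
$$\|d\|_m^2:=\min_{h\in\mathbb R^n}\Big(\sum_i(d_i-h_i)^2+m^4\sum_i(h_{i+1}-h_i)^2\Big).$$

**Theorem 3.2** *Under (1.2) there is a constant $C=C(G)$ such that $d_H(P_f,P_{f+d})\le C\|d\|_m$ for all $2\le m\le n$ and $f,d\in\mathbb R^n$.*

Choosing $h=d$ shows that $\|d\|_m\le m^2n^{-1/2}\|d'\|$ for absolutely continuous $d$.

# 4 Multiscale inference with short windows

We now construct tests which reach the order $m^4$ without knowledge of $G$. They also supply the positivity of $\kappa$.

Let $m\ge4$. Consider the dyadic intervals $B=\{j+1,\dots,j+L\}\subset\{1,\dots,n\}$, where $L\ge16$ is a power of two and divides $j$. For such a $B$ let $b$ be the largest power of two not exceeding $\min(m,\sqrt L)/4$, and put
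$$N:=L/(2b)\ge 8b,\qquad \ell:=\log\frac{4n^2}{\alpha L^2}.$$
Cut $B$ into $N$ consecutive blocks of length $2b$. Let $A_k$ and $A_k'$ consist of the odd and the even indices of block $k$, respectively.

The odd observations are used to choose score functions. Among all distribution functions $\phi_1,\dots,\phi_N$ such that $\phi_k$ is carried by the order statistics of $(Y_i)_{i\in A_k}$ with ranks $\lceil b/4\rceil,\dots,\lceil3b/4\rceil$, minimize
$$Q:=\sum_{k=2}^N\ \sum_{i\in A_{k-1}\cup A_k}\big(\phi_k(Y_i)-\phi_{k-1}(Y_i)\big)^4 .$$
This is a convex program in the point masses. If there are several minimizers, choose one by a fixed rule depending only on the local ranks of the odd observations.

With $c_k:=k(N-k)/N^2$ and $\phi_0:=0$ define
$$\psi_k:=c_{k-1}\phi_{k-1}-c_k\phi_k,\qquad t:=\min\Big\{(\ell b/N)^{1/2},\ \big(2\max_k\|\psi_k\|_\infty\big)^{-1}\Big\},$$
$$M_B^\pm:=\prod_{k=1}^N\prod_{i\in A_k'}\big(1\pm t\psi_k(Y_i)\big),\qquad \mathcal D^\pm:=\{B:M_B^\pm>e^\ell\}.$$
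Only comparisons within two adjacent blocks occur, so $\mathcal D^\pm$ are $\mathcal R$-measurable. Such products are familiar from testing by betting; see Waudby-Smith and Ramdas (2024). The use of scale-dependent thresholds goes back to Dümbgen and Spokoiny (2001).

**Theorem 4.1** *(a) Let the $Y_i$ be independent with arbitrary continuous distribution functions $G_i$. With probability at least $1-\alpha$, there is no $B\in\mathcal D^+$ on which $(G_i)$ is stochastically nonincreasing and no $B\in\mathcal D^-$ on which it is stochastically nondecreasing.*

*(b) Assume (1.1–1.2) and let $\epsilon>0$. There are constants $\delta_0(G)>0$ and $C(G,\epsilon)$ with the following property. Suppose that $f$ is nondecreasing on $B$ with total increase at most $\delta_0$, that $\ell^2\le L$, and that $D:=f(x_{j+3L/4})-f(x_{j+L/4})$ satisfies*
$$D^2\min(L,\,m^4/L)\ge C\ell .$$
*Then $B\in\mathcal D^+$ with probability at least $1-\epsilon$. The mirror statement holds for $\mathcal D^-$.*

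Let $\mathcal M^+$ be the family of intervals spanned by the design points of some $B\in\mathcal D^+$ and some $B'\in\mathcal D^-$ lying to its right. For continuous $f$, part (a) shows that with probability at least $1-\alpha$ each of them contains a local maximum.

**Corollary 4.2** *Assume (1.1–1.2), $m\le n$ and $m^4/n\to\infty$. Let $x_o\in(0,1)$ and $\gamma\in(1/2,2]$. Suppose that $f$ is monotone on a left and on a right neighbourhood of $x_o$, and that $(f(x_o)-f(x))/|x-x_o|^\gamma$ has a finite positive limit as $x\to x_o$. Then the shortest interval in $\mathcal M^+$ containing $x_o$ has length $O_p(\delta_n)$, where*
$$\delta_n:=\max\Big\{\Big(\frac{\log n}{n}\Big)^{1/(2\gamma+1)},\ \Big(\frac{n\log(m^4/n)}{m^4}\Big)^{1/(2\gamma-1)}\Big\}.$$
*Conversely, let $\delta_n^\circ$ be this expression without the two logarithms. For some $c>0$ and every large $n$ there are two unimodal functions of this type whose maximizers are $c\delta_n^\circ$ apart and whose local rank laws have Hellinger distance at most $1/2$.*

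The first term of $\delta_n$ is the rate in Theorem 3.1 of Dümbgen (2002). His proof uses windows of length of order $n(\log n/n)^{1/(2\gamma+1)}$. By Corollary 4.2, the square root of this length suffices.

# 5 Auxiliary results for order polytopes

The results of this section do not require $\kappa>0$. We write $Dw$ for the Jacobian of $w$, and $|Dw|$ for its Frobenius norm.

**Proposition 5.1** *Equip $(0,R)^N$ with the uniform distribution, and let $\mathcal C$ be the $\sigma$-field generated by the cells of a graph.*

*(a) Every admissible $w$ satisfies $\mathbb E(\operatorname{div}w\mid\mathcal C)=0$ and $\mathbb E(\operatorname{div}w)^2\le\mathbb E|Dw|^2$.*

*(b) For each smooth function $S$ on the closed cube there is an admissible $w$ with*
$$\mathbb E\operatorname{Var}(S\mid\mathcal C)=\mathbb E|Dw|^2=\mathbb E(\nabla S\cdot w),\qquad |w_i|\le \frac{R^2}{8}\max_j\|\partial_jS\|_\infty .$$

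From now on $U_1,U_2,\dots$ are independent and uniform on $(0,1)$, and $\mathcal R$ is generated by the local ranks of $U_1,\dots,U_n$. Let $\mathcal S$ be the space of finite sums of products $(F\otimes r)(x,u)=F(x)r(u)$ with $F\in C[0,1]$, $r\in L^2[0,1]$ and $\int r=0$. For $s=\sum_{k\ge0,l\ge1} s_{kl}\,e_k\otimes e_l\in\mathcal S$ put
$$S_n(s):=n^{-1/2}\sum_{i=1}^ns(x_i,U_i),\qquad I_\lambda(s):=\sum_{k,l\ge1}s_{kl}^2\,\frac{\kappa\lambda^2k^2}{\kappa\lambda^2k^2+l^2}.$$
Then $\mathbb ES_n(s)^2\to\|s\|^2$ and $\mathcal I_n(f)=nI_{m^2/n}(f\otimes q)$.

Correctors yield upper bounds for the information. Take further independent uniform variables $\xi_i$, and form the configuration $\omega_n$ of the points
$$p^i:=\big((i-\xi_i)/m,\ mU_i\big),\qquad 1\le i\le n .$$
Its graph contains all pairs with $|i-j|<m$ and no pair with $|i-j|>m$. For a corrector $\chi$ put
$$X_i:=\frac mn\big(p^i_1+\chi(\omega_n,p^i)\big)=x_i+O(m/n). \tag{5.1}$$

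**Proposition 5.2** *Let $m^2/n\to\lambda\in(0,\infty)$ and $s\in\mathcal S$. Let $V$ be a finite sum of products $F\otimes v$ with $F\in C^\infty(\mathbb R)$ and $v\in H_0^1(0,1)$. Given $(\xi_i)$, the field $W_i:=n^{-1/2}V(X_i,U_i)$ on $(0,1)^n$ is admissible for the graph of $\omega_n$. The variable $T_n:=S_n(s)+\operatorname{div}W$ satisfies*
$$\mathbb E(T_n\mid\mathcal R)=\mathbb E(S_n(s)\mid\mathcal R),\qquad \limsup_n\mathbb ET_n^2\le\|s+V_u\|^2+\kappa(\chi)\lambda^2\|V_x\|^2 .$$

The matching bound is proved in a Poisson model.

**Proposition 5.3** *Let $\mu>0$ and $\Omega:=(0,1/\mu)\times(0,1)$. Let $V$ be a finite linear combination of functions $\cos(\pi k\mu x)\sin(\pi lu)$, and let $\sigma$ be smooth on $\overline\Omega$ with $\sigma_u=-\kappa V_{xx}-V_{uu}$. For a unit Poisson process $\omega$ put*
$$S^R:=R^{-1}\sum_{p\in\omega\cap R\Omega}\sigma(p/R).$$
*Let $\mathcal C$ be generated by the abscissae of these points and the cell containing their heights. Then*
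$$\limsup_{R\to\infty}\mathbb E\operatorname{Var}(S^R\mid\mathcal C)\le\int_\Omega(\kappa V_x^2+V_u^2).$$

**Proposition 5.4** *Let $m^2/n\to\lambda\in(0,\infty)$, $s\in\mathcal S$ and $\bar S_n:=\mathbb E(S_n(s)\mid\mathcal R)$. Then $\mathbb E\bar S_n^2\to I_\lambda(s)$ and $\bar S_n\to_{\mathcal L}N(0,I_\lambda(s))$. The conditional law of $S_n(s)-\bar S_n$ given $\mathcal R$ converges weakly in probability to $N(0,\|s\|^2-I_\lambda(s))$.*

# 6 Proofs

The letters $c,C$ denote positive constants which may change from line to line.

**Proof of Theorem 3.2.** If a density has Fisher information $I$, its squared Hellinger distance from its translate by $a$ is at most $Ia^2/8$. Since $d_H^2$ is subadditive on products,
$$d_H^2(P_{f+h},P_{f+d})\le I(G)\sum_i(d_i-h_i)^2/8 .$$
It remains to show that $d_H^2(P_f,P_{f+h})\le Cm^4\eta^2$, where $\eta^2:=\sum_i(h_{i+1}-h_i)^2$.

By (1.2), $g$ is bounded. Put $\delta:=1/(16m\|g\|_\infty)$. The claim is trivial if $\sqrt m\,\eta>\delta$. So we may assume that $|h_i-h_j|\le\delta$ whenever $|i-j|\le m$.

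Let $Y_i=f_i+E_i$ and $\tilde Y_i:=Y_i+\delta Z_i$, with independent $Z_i$ having density $\rho(z)=2\cos^2(\pi z)$ on $[-1/2,1/2]$. Link $i\ne j$ if $|i-j|\le m$ and $|\tilde Y_i-\tilde Y_j|\le2\delta$. Let $i^*$ be the smallest index in the cluster of $i$, and put $t_i:=h_i-h_{i^*}$. Given $\tilde Y_i$, the expected number of self-avoiding linked paths with $k$ steps starting at $i$ is at most $(2m\cdot4\delta\|g\|_\infty)^k=2^{-k}$. Hence
$$\mathbb P\big(i-i^*>(k-1)m\mid\tilde Y_i\big)\le2^{-k},\qquad k\ge1. \tag{6.1}$$

Define a map $\Psi(\tilde Y,y)$ which decides each comparison with $|i-j|<m$. It uses $y$ if the pair is linked, and $\tilde Y$ otherwise. An unlinked pair has the same order in $\tilde Y$, $Y$ and $Y+h$, while a linked pair has $t_i-t_j=h_i-h_j$. Therefore
$$\Psi(\tilde Y,Y)\ \text{ and }\ \Psi(\tilde Y,Y+t)\ \text{ are the local ranks of } Y\text{ and of }Y+h. \tag{6.2}$$

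Given $\tilde Y$, the vector $t$ is fixed and the $Y_i$ are independent with location scores
$$\zeta_i:=-(g'/g)(E_i)+\delta^{-1}(\rho'/\rho)(Z_i),\qquad \mathbb E\zeta_i^2=I(G)+4\pi^2/\delta^2\le Cm^2 .$$
If $i-i^*\le km$, then $t_i^2\le km\sum_{i-km\le j<i}(h_{j+1}-h_j)^2$. Thus (6.1) and (6.2) give
$$d_H^2(P_f,P_{f+h})\le\frac18\sum_i\mathbb E\big[t_i^2\,\mathbb E(\zeta_i^2\mid\tilde Y_i)\big]\le Cm^2\sum_{k\ge1}2^{-k}(km)^2\eta^2\le Cm^4\eta^2.\qquad\square$$

**Proof of Theorem 4.1.** Condition on the odd observations in $B$. The sum $\sum_k\sum_{i\in A_k'}\psi_k(Y_i)$ has independent terms, and its conditional mean is
$$\mu:=\sum_{k=1}^{N-1}c_k\sum_{i\in A_k'}\int(G_i-G_{i+2b})\,d\phi_k .$$
The conditional mean of $M_B^\pm$ is at most $e^{\pm t\mu}$. This is at most one under the respective monotonicity hypothesis. Part (a) follows from Markov's inequality, because $\sum_B2e^{-\ell}\le(\alpha/2)\sum_LL/n\le\alpha$.

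For part (b) assume that $0\le f\le\delta_0$ on $B$. Put $y_1:=G^{-1}(2/5)$ and $y_2:=G^{-1}(3/5)$. Choose $\delta_0$ so small that $G_i(y_1)\ge1/3$ and $G_i(y_2)\le2/3$.

*The minimum of $Q$.* Call $k$ regular if the lowest permitted order statistic in $A_k$ is at most $y_1$ and the highest is at least $y_2$. This fails with probability at most $Ce^{-cb}$. Let $\phi^*$ be the uniform distribution function on $[y_1,y_2]$. For regular $k$, a permitted choice is
$$\phi_k^\circ(y):=\phi^*\big(\max\{Y_i:i\in A_k,\ Y_i\le y\}\big),\qquad\max\emptyset:=-\infty .$$
For the other $k$ make any permitted choice.

The densities are bounded below on $[y_1,y_2]$. So for every $y$, the probability that $k$ is regular and $\phi^*(y)-\phi_k^\circ(y)>a$ is at most $e^{-cba}$. For regular $k$ we also have $\phi_k^\circ=\phi^*$ at the observations from $A_k$. Hence each term of $Q$ has mean at most $Cb^{-4}+Ce^{-cb}$ for this choice. The minimum therefore satisfies
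$$\mathbb EQ\le CNb^{-3}. \tag{6.3}$$

*The variance.* Let $\nu_k$ and $\nu_k'$ be the sums of the laws of the $Y_i$ over $A_k$ and $A_k'$. Since $G_i(y)$ is monotone in $i$,
$$0\le\sum_{i\in A_k}G_i(y)-\sum_{i\in A_k'}G_i(y)\le1 .$$
Thus $\nu_k'\le\nu_k+1$ on intervals. For $i\in A_{k-1}\cup A_k$, let $O_{ki}$ be the interval from $Y_i$ to the next larger observation from these two sets, or to infinity. Then $\mathbb P(\nu_k(O_{ki})>a)\le e^{1-a}$, and so $\mathbb E\nu_k'(O_{ki})^2\le C$. By the Cauchy–Schwarz inequality,
$$\sum_{k\ge2}\int(\phi_k-\phi_{k-1})^2d\nu_k'\le Q^{1/2}\Big(\sum_{k,i}\nu_k'(O_{ki})^2\Big)^{1/2}.$$
Note that $|\psi_1|\le1/N$, that $|\psi_k|\le1/N+|\phi_k-\phi_{k-1}|$, and that $b\le N$. By (6.3) and Markov's inequality, with probability at least $1-\epsilon/3$,
$$\sum_k\int\psi_k^2\,d\nu_k'\le CN/b,\qquad\max_k\|\psi_k\|_\infty\le C(N/b^3)^{1/4}. \tag{6.4}$$
As $\ell^2\le L=2Nb$, the second bound implies $t\ge c(\ell b/N)^{1/2}$.

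*The mean.* Apply Markov's inequality to the number of observations outside $[-y_0,y_0]$. For a suitable $y_0=y_0(G,\epsilon)$, each $\phi_k$ is carried by this interval with probability at least $1-\epsilon/6$. In that case the $k$-th term of $\mu$ is at least $c\,c_kd_k$, where $d_k:=\sum_{i\in A_k'}(f_{i+2b}-f_i)$. All terms are nonnegative. So with probability at least $1-\epsilon/3$,
$$\mu\ge\frac c2\sum_kc_kd_k\ge\frac{3c}{32}\sum_{k=N/4}^{3N/4}d_k\ge\frac{3c}{32}\,bD . \tag{6.5}$$

Finally, $\log(1+z)\ge z-z^2$ for $|z|\le1/2$. On the events (6.4–6.5), the inequalities of Chebyshev and Markov give
$$\log M_B^+\ge c(\ell b^3/N)^{1/2}D-C\ell$$
with conditional probability at least $1-\epsilon/3$. Since $b^3/N=2b^4/L\ge c\min(L,m^4/L)$, part (b) follows. $\square$

**Proof of Corollary 4.2.** Fix $A\ge1$. For large $n$, each of $(x_o-A\delta_n,x_o)$ and $(x_o,x_o+A\delta_n)$ contains the design points of a dyadic interval with $nA\delta_n/8\le L\le 2nA\delta_n$. On these intervals the oscillation of $f$ tends to zero, and $|D|\ge c(A\delta_n)^\gamma$. Moreover, $\ell\le C\min\{\log n,\log(m^4/n)\}$ and $\ell^2=o(L)$. Hence
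$$D^2\min(L,m^4/L)\ge cA^{2\gamma-1}\ell$$
with $c$ independent of $A$. Theorem 4.1 (b) yields the first assertion.

For the converse, let $z(x):=-|x-1|^\gamma$ on $[0,2]$ and $z(x):=-|x|^\gamma$ for $|x|\ge3$, with linear interpolation in between. Compare the functions $-|x-1/2|^\gamma$ and $\delta^\gamma z((x-1/2)/\delta)$. Since $\gamma>1/2$, their difference $d$ satisfies
$$\|d\|_m^2\le C\min\big\{(n\delta+1)\delta^{2\gamma},\ m^4\delta^{2\gamma-1}/n\big\}.$$
Take $\delta=c\delta_n^\circ$ with small $c$ and apply Theorem 3.2. $\square$

**Proof that $\kappa<\infty$.** Consider the graph formed by the points with abscissa in $(-1,4)$. For a path in this graph starting at $p$, define its cost as the largest distance of its heights from $p_2$. Let $d_-(p)$ and $d_+(p)$ be the least costs of reaching $\{p_1'\le0\}$ and $\{p_1'\ge3\}$, both truncated at $1$. These are Lipschitz functions of the heights with $|Dd_\pm|^2\le2$. Each takes equal values at neighbours of equal height.

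Put $a(\omega,p):=d_-(p)/(d_-(p)+d_+(p))$, and extend this by $0$ for $p_1\le-1$ and by $1$ for $p_1\ge4$. Then $a=0$ for $p_1\le0$ and $a=1$ for $p_1\ge3$. Further, $|Da|\le\sqrt2/(d_-+d_+)$.

If $d_-+d_+\le\epsilon<1$, at least four other points lie in $(-1,4)\times[p_2-\epsilon,p_2+\epsilon]$. This has probability $O(\epsilon^4)$. Hence $a$ is locally Lipschitz outside a set of codimension four, and its gradient is square integrable uniformly in $p$. So $a$ is a compatible $H^1$-field. Now define
$$\chi_0(\omega,p):=\int_{\mathbb R}\Big(a\big(\omega-(t,0),\,p-(t,0)\big)-1\{p_1>t\}\Big)\,dt .$$
The integrand vanishes unless $0<p_1-t<3$. Thus $\chi_0$ is a local field with $\kappa(\chi_0)<\infty$. For neighbours of equal height, $\chi_0(p)-\chi_0(p')=p_1'-p_1$. So $\chi_0$ is a corrector. From now on $\chi_0$ denotes its symmetrized version. $\square$

**Proof of Proposition 5.1.** The first assertion of (a) is Gauss' theorem. We claim that on each cell, admissible fields $w,z$ satisfy
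$$\int\operatorname{div}w\,\operatorname{div}z=\int\operatorname{tr}(Dw\,Dz). \tag{6.6}$$
Truncating all components at a common level preserves admissibility, so we may assume that the fields are bounded. Faces of codimension at least two have zero $H^1$-capacity. After multiplying by scalar cutoffs we may therefore assume that the fields vanish near these faces.

A partition of unity now reduces (6.6) to compactly supported fields on the whole space or on a half-space. In the second case, extend the normal component oddly and the tangential components evenly. This gives $H^1$-fields on $\mathbb R^N$, for which (6.6) follows by partial integration. Taking $z=w$ proves (a).

For (b), solve $-\Delta h=S-\mathbb E(S\mid\mathcal C)$ on each cell with Neumann boundary conditions. On a bounded convex domain, the solution for an $L^2$ right-hand side lies in $H^2$ (Grisvard 1985, Theorem 3.2.1.3). Thus $w:=\nabla h$ is admissible and $Dw$ is symmetric. By (6.6) and Gauss' theorem,
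$$\mathbb E(Dw\cdot Dz)=\mathbb E(\operatorname{div}w\,\operatorname{div}z)=\mathbb E(\nabla S\cdot z)$$
for all admissible $z$. The choice $z=w$ gives the two identities.

Let $M:=\max_j\|\partial_jS\|_\infty$, $\beta(u):=Mu(R-u)/2$ and $z_i:=(w_i-\beta(u_i))^+$. Both $z$ and $(\beta'(u_i)z_i)_i$ are admissible. Hence
$$\mathbb E|Dz|^2=\mathbb E(\nabla S\cdot z)-\mathbb E\sum_i\beta'(u_i)\partial_iz_i=\mathbb E\sum_i(\partial_iS-M)z_i\le0 .$$
So $z$ is constant on each cell. Being tangential to the boundary, it vanishes. The same argument applies to $-w$. $\square$

**Proof of Proposition 5.2.** The fields $(X_i)$ and $(U_i)$ are compatible, and $V$ vanishes for $u\in\{0,1\}$. So $W$ is admissible. The cells of $\omega_n$ refine those of $\mathcal R$, whence $\mathbb E(\operatorname{div}W\mid\mathcal R)=0$.

Let $r$ be the range of $\chi$. Each $p^j$ is uniformly distributed on its own vertical strip of area one. Given $p^i$, consider the other points in $p^i+[-r,r]^2$. With respect to the Poisson law, they have density $e^{4r^2}\prod_j(1-a_j)$ on the configurations with at most one point in each strip $j\ne i$ and no points elsewhere. The product runs over the empty strips, and $a_j\le2r/m$ is the area of strip $j$ inside the square.

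This density is at most $e^{4r^2}$. It tends to one in probability, uniformly over the positions of $p^i$ at distance more than $r$ from the boundary of $[0,n/m]\times[0,m]$. Now
$$\frac{\partial W_i}{\partial U_j}=n^{-1/2}\Big(\frac{m^2}{n}V_x(X_i,U_i)\,\partial_{p^j}\chi(p^i)+V_u(X_i,U_i)1\{i=j\}\Big).$$
Therefore (5.1) and (2.2) give
$$\mathbb E|DW|^2\to\kappa(\chi)\lambda^2\|V_x\|^2+\|V_u\|^2 .$$
For smooth $s$, the law of large numbers yields
$$\nabla S_n(s)\cdot W=\frac1n\sum_is_u(x_i,U_i)V(X_i,U_i)\to\iint s_uV=-\iint sV_u\quad\text{in }L^1. \tag{6.7}$$
By Gauss' theorem, $\mathbb E(S_n\operatorname{div}W)=-\mathbb E(\nabla S_n\cdot W)$. Expanding $\mathbb ET_n^2$ and using Proposition 5.1 (a) gives the bound for smooth $s$. General $s\in\mathcal S$ follow by approximation in $L^2$. $\square$

**Proof of Proposition 5.3.** The correctors form an affine space. Along a minimizing sequence for (2.1), the gradients $D\chi$ therefore converge in the norm $\langle|\cdot|^2\rangle^{1/2}$. Their limit $\Pi(p)=(\Pi_{p'}(p))_{p'\in\omega}$ satisfies
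$$\langle\Pi\cdot D\psi\rangle=0 \tag{6.8}$$
for every compatible local field $\psi$ with $\langle|D\psi|^2\rangle<\infty$. Together with (2.2) this implies
$$\langle|\Pi|^2\rangle=\langle\Pi\cdot D\chi_0\rangle=\kappa,\qquad\langle\Pi_p(p)\rangle=0. \tag{6.9}$$

All sums below run over $p\in\omega\cap R\Omega$, and functions on $\Omega$ are evaluated at $p/R$. Given the abscissae, let $w=(w_p)$ be the field of Proposition 5.1 (b) for $S^R$. Then $|w_p|\le C$, and
$$v_R:=\mathbb E\operatorname{Var}(S^R\mid\mathcal C)=\mathbb E\sum|Dw_p|^2=R^{-2}\,\mathbb E\sum\sigma_uw_p\le C. \tag{6.10}$$
For a smooth function $\beta$ write
$$\beta^\sharp(p):=\beta\big((p_1+\chi_0(p))/R,\ p_2/R\big).$$
This field is compatible, and it differs from $\beta(p/R)$ by $O(1/R)$.

*Step 1: Localization.* The field $w$ jumps when a point leaves $R\Omega$ through the top or the bottom. We remove these jumps as follows. Fix $\beta\in C_c^\infty(\Omega)$, and choose $\epsilon>0$ such that $\beta$ is supported in $\{2\epsilon<u<1-2\epsilon\}$. Let $\mathcal F_t$ be generated by the points of $\omega\cap R\Omega$ with heights in $[t,R-t]$. For $p$ with height in $(\epsilon R,R-\epsilon R)$ put
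$$w_p^t:=\mathbb E(w_p\mid\mathcal F_t),\qquad \tilde w_p:=\frac1{\epsilon R}\int_0^{\epsilon R}w_p^t\,dt .$$
The points integrated out in $w^t$ lie above or below all retained points. Hence $w^t$ is a compatible field of the retained points, and $\partial_{p'}w_p^t=\mathbb E(\partial_{p'}w_p\mid\mathcal F_t)$ for retained $p'$.

Suppose that $p'$ has distance $t'<\epsilon R$ from the top or the bottom. It is retained precisely for $t\le t'$. Splitting the integral at $t'$ shows that, within a cell, $\tilde w_p$ is absolutely continuous in the height of $p'$, also when $p'$ leaves $R\Omega$. Besides the average of $\partial_{p'}w_p^t$, the derivative contains one further term. Up to sign, this is $(\epsilon R)^{-1}$ times the jump of $t\mapsto w_p^t$ at $t'$.

Given that there is a point at $p$, the process $t\mapsto w_p^t$ is a bounded reverse martingale. The expected sum of its squared jumps is therefore at most $C$. By Jensen's inequality,
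$$\mathbb E\sum|D\tilde w_p|^2\le2v_R+CR^2/(\epsilon R)^2=O(1). \tag{6.11}$$

Extend $z(\omega,p):=\beta^\sharp(p)\tilde w_p$ by zero to all other points. For large $R$ this field is compatible and uniformly bounded, and $\mathbb E\sum|Dz|^2=O(1)$. Hence
$$\psi_R(\omega,p):=R^{-2}\int_{\mathbb R^2}z(\omega+y,p+y)\,dy$$
is a compatible local field with $|\psi_R|\le C$ and $\langle|D\psi_R|^2\rangle=O(R^{-2})$. For translation invariant $a$ with $\langle|a|\rangle<\infty$, Campbell's formula and (6.8) give
$$R^{-2}\,\mathbb E\sum az=\langle a\psi_R\rangle,\qquad \mathbb E\sum\Pi\cdot Dz=0. \tag{6.12}$$

*Step 2: Averaging.* We claim that for such $a$ and every $\beta\in C(\overline\Omega)$,
$$R^{-2}\,\mathbb E\sum\beta\,(a(p)-\langle a\rangle)\,w_p\to0. \tag{6.13}$$
For $\beta\in C_c^\infty(\Omega)$ we claim the same with $\tilde w$ in place of $w$.

Both fields are bounded. So it suffices to treat $\beta\in C_c^\infty(\Omega)$ and bounded $a$ of finite range. For large $R$, the expectations with $w$ and $\tilde w$ then coincide by the tower property. In view of (6.12), it remains to show that every weak\* limit point $\psi$ of $(\psi_R)$ is constant.

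Fix a rectangle with rational corners. Consider the event that its points form a connected component of the graph restricted to the horizontal strip spanned by the rectangle. Condition on the abscissae of these points and on all points outside the rectangle. The inner heights are then uniformly distributed on a cube, and their cells are rescaled order polytopes.

Every cover relation of a partial order gives a facet of its order polytope (Stanley 1986). On our event these relations connect all inner points. By the Poincaré and trace inequalities and compatibility, the conditional second moment of $\psi_R(p)-\psi_R(p')$ for inner $p,p'$ is at most a constant times the conditional mean of $\sum_{\text{inner}}|D\psi_R|^2$. The constant depends only on the rectangle and the number of its points. So these differences tend to zero in probability on the event. As they are bounded, $\psi(p)=\psi(p')$ there.

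Almost surely, any two neighbours lie in such a rectangle, because the abscissae in a strip have gaps longer than one in both directions. The whole graph is connected, so $\psi(\omega,p)$ does not depend on $p$. By ergodicity of the Poisson process, $\psi$ is constant. This proves (6.13).

*Step 3: Duality.* Let $\beta\in C_c^\infty(\Omega)$. The second identity in (6.12) reads
$$R^{-1}\,\mathbb E\sum\beta^\sharp\,\Pi\cdot D\tilde w_p=-R^{-2}\,\mathbb E\sum\tilde w_p\big(\beta_x^\sharp\,\Pi\cdot D\chi_0+\beta_u^\sharp\,\Pi_p(p)\big).$$
Approximate $\Pi(p)$ in mean square by a function which depends on, and is supported by, the points within a fixed distance of $p$. For such a function and large $R$, the tower property allows us to replace $\tilde w$ with $w$ on the left. By (6.10–6.11), the approximation error is small uniformly in $R$. On the right we use Step 2 and (6.9). This gives
$$R^{-1}\,\mathbb E\sum\beta\,\Pi\cdot Dw_p=-\kappa R^{-2}\,\mathbb E\sum\beta_xw_p+o(1). \tag{6.14}$$

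Next apply Gauss' theorem to the admissible field $V_u^\sharp w$, where $\chi_0$ is now computed from $\omega\cap R\Omega$. This changes $\chi_0$ only in a boundary layer of area $O(R)$. There the local configuration has a bounded density with respect to the Poisson law, so the layer is negligible. The term containing $V_{ux}\,\partial_p\chi_0(p)$ vanishes in the limit by (2.2) and (6.13). Thus
$$R^{-1}\,\mathbb E\sum V_u\,\partial_pw_p=-R^{-2}\,\mathbb E\sum V_{uu}w_p+o(1). \tag{6.15}$$

Add (6.14) and (6.15). By (6.10), the right-hand side is at least $v_R-C\|\beta_x-V_{xx}\|-o(1)$. By the Cauchy–Schwarz inequality and (6.9), the left-hand side is at most
$$v_R^{1/2}\Big(\int_\Omega(\kappa\beta^2+V_u^2)\Big)^{1/2}.$$
The function $V_x$ vanishes on $\partial\Omega$, so we may let $\beta\to V_x$ in $H^1(\Omega)$. The assertion follows. $\square$

**Proof of Proposition 5.4.** By approximation in $L^2$ we may assume that only finitely many $s_{kl}$ are nonzero. Put
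$$V^\lambda:=\sum_{k,l}\frac{s_{kl}\,e_k\otimes e_l'}{\pi^2(\kappa\lambda^2k^2+l^2)},\qquad \mathcal E_\lambda:=\|s\|^2-I_\lambda(s).$$
For $V=V^\lambda$ we have $s_u=-\kappa\lambda^2V_{xx}-V_{uu}$ and
$$\iint s_uV=\kappa\lambda^2\|V_x\|^2+\|V_u\|^2=\mathcal E_\lambda .$$
Hence Proposition 5.2 gives
$$\limsup_n\mathbb E\bar S_n^2\le\limsup_n\mathbb ET_n^2\le I_\lambda(s)+C(\kappa(\chi)-\kappa). \tag{6.16}$$

For the lower bound fix $t\in(0,1)$. Apply Proposition 5.3 with $R=tm$, $\mu=t\lambda$ and the functions $\mu^{1/2}s(\mu x,u)$ and $\mu^{1/2}V^\mu(\mu x,u)$. The resulting bound is $\mathcal E_\mu$.

Number the Poisson points in $(0,\infty)\times(0,R)$ from left to right, and write their heights as $RU_i$. The area of $R\Omega$ is $(t+o(1))n$. With probability tending to one, $R\Omega$ contains at most $n$ points, and any two neighbours in it have indices differing by less than $m$. This event depends on the abscissae only. On it, $\mathcal R$ and the abscissae determine the cell.

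By the law of large numbers for the abscissae,
$$\mathbb E(S^R-S_n(s))^2\to\iint\big(t^{-1/2}s(x/t,u)1\{x\le t\}-s(x,u)\big)^2\,dx\,du=:r(t)^2 .$$
Consequently,
$$\limsup_n\big(\mathbb E\operatorname{Var}(S_n(s)\mid\mathcal R)\big)^{1/2}\le\mathcal E_{t\lambda}^{1/2}+r(t).$$
Letting $t\uparrow1$ yields $\liminf_n\mathbb E\bar S_n^2\ge I_\lambda(s)$. With (6.16), this proves the first assertion and also
$$\limsup_n\mathbb E(T_n-\bar S_n)^2\le C(\kappa(\chi)-\kappa). \tag{6.17}$$

For normality we use Stein's partial integration argument. Let
$$Z_n:=S_n(s)-\bar S_n=(T_n-\bar S_n)-\operatorname{div}W,\qquad \varphi_n(a):=\mathbb E(e^{iaZ_n}\mid\mathcal R).$$
Gauss' theorem for the field $We^{iaS_n(s)}$ shows that
$$\mathbb E|\varphi_n'(a)+a\mathcal E_\lambda\varphi_n(a)|\le\mathbb E|T_n-\bar S_n|+|a|\,\mathbb E|\nabla S_n(s)\cdot W-\mathcal E_\lambda| .$$
The left-hand side does not involve $\chi$. By (6.7) and (6.17), it tends to zero locally uniformly in $a$. Integration gives $\varphi_n(a)\to\exp(-a^2\mathcal E_\lambda/2)$ in $L^1$, which is the last assertion.

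Finally, $\mathbb Ee^{iaS_n(s)}=\mathbb E(e^{ia\bar S_n}\varphi_n(a))$ and $S_n(s)\to_{\mathcal L}N(0,\|s\|^2)$. Hence $\bar S_n\to_{\mathcal L}N(0,I_\lambda(s))$. $\square$

**Proof of Theorems 1.1 and 2.1.** Passing to subsequences, we may assume that $m^2/n\to\lambda\in[0,\infty]$. A convergent scalar factor in $\theta_n$ affects none of the arguments below. So we take $\theta_n=n^{-1/2}$ if $\lambda>0$, and $\theta_n=n^{1/2}/m^2$ if $\lambda=0$. Expectations refer to the null model.

*The case $0<\lambda<\infty$.* Put $s:=f\otimes q$, so that $\theta_n\Delta_n(f)=\bar S_n$. The likelihood ratio of the complete observations is
$$L_n=\exp\big(S_n(s)-\|s\|^2/2+o_p(1)\big),$$
and it is uniformly integrable (Hájek and Šidák 1967, Chapter VI). Apply Proposition 5.4 to $\min(L_n,M)$ and let $M\to\infty$. This gives
$$\frac{dP_{\theta_nf}}{dP_0}=\mathbb E(L_n\mid\mathcal R)=\exp\big(\bar S_n-I_\lambda(s)/2\big)+o_p(1). \tag{6.18}$$
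The remaining assertions are contained in Proposition 5.4, once we know that $\kappa>0$.

*Positivity of $\kappa$.* Suppose that $\kappa=0$. Take $n=m^2$ with $m$ a power of two, and $f(x)=Ax$. By (6.18), the total variation distance between $P_{\theta_nf}$ and $P_0$ tends to zero for every $A$.

Now apply Theorem 4.1 with $\alpha=\epsilon=1/4$ and $B=\{1,\dots,n\}$. The event $B\in\mathcal D^+$ has probability at most $1/4$ under $P_0$. For large $A$ and $n$, it has probability at least $3/4$ under $P_{\theta_nf}$. This contradiction completes the proof of Theorem 2.1.

*The case $\lambda=\infty$.* We may assume that $\int f=0$, since adding a constant changes neither $P_f$ nor $\Delta_n(f)$. Conditional variances decrease on average as $m$ grows, and $I_{\lambda'}(s)\to\|s\|^2$ as $\lambda'\to\infty$. So Proposition 5.4 implies $\mathbb E(S_n(s)-\bar S_n)^2\to0$. The theorem follows from the expansion of $L_n$.

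*The case $\lambda=0$.* Here $\tau^2=\kappa\|f'\|^2\|J\|^2$. The laws of the complete observations are no longer contiguous. We construct another experiment which dominates the local ranks and has almost the same information.

*Step 1: Blocks.* Fix an integer $K$ and a corrector $\chi$. Fix a smooth function $F$ with $F=0$ on $(-\infty,\eta]$ and $F=1$ on $[1-\eta,\infty)$ for some $\eta>0$. Cut the indices into blocks of length $n_0:=Km^2$ and a shorter remainder. With $z_\nu:=\nu n_0/n$ define
$$\tilde f(x):=f(z_{\nu-1})+\big(f(z_\nu)-f(z_{\nu-1})\big)F\Big(\frac{x-z_{\nu-1}}{z_\nu-z_{\nu-1}}\Big),\qquad z_{\nu-1}\le x\le z_\nu ,$$
and continue $\tilde f$ as a constant over the remainder. On block $\nu$, the vector $\theta_n\tilde f$ is a constant plus $a_\nu h$, where
$$h_i:=n_0^{-1/2}F(i/n_0),\qquad a_\nu:=n_0^{1/2}\theta_n\big(f(z_\nu)-f(z_{\nu-1})\big).$$
The block averages of $f'$ converge to $f'$ in $L^2$. Hence
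$$\max_\nu|a_\nu|\to0,\qquad\sum_\nu a_\nu^2\to K^2\|f'\|^2,\qquad\limsup_n\|\theta_n(f-\tilde f)\|_m\le\|f'\|\,\|F'-1\|. \tag{6.19}$$
Applying Theorem 3.2 to $\epsilon d$ and letting $\epsilon\to0$ shows that $\mathbb E\Delta_n(d)^2\le C\|d\|_m^2$. Therefore
$$\limsup_n\Big(d_H^2(P_{\theta_nf},P_{\theta_n\tilde f})+\theta_n^2\,\mathbb E\Delta_n(f-\tilde f)^2\Big)\le C\|F'-1\|^2, \tag{6.20}$$
where $C$ depends on $f$ and $G$ only.

*Step 2: The score.* Consider one block as a sample of size $n_0$, for which $m^2/n_0=1/K$. Let $T$ and $\bar S$ be the variables of Propositions 5.2 and 5.4 for $s=F\otimes q$ and $V=F\otimes J$. Since $s+V_u=0$,
$$\mathbb E\bar S^2\to I_{1/K}(s),\qquad\limsup K^2\,\mathbb E(T-\bar S)^2\le\Gamma:=\kappa(\chi)\|F'\|^2\|J\|^2-K^2I_{1/K}(s). \tag{6.21}$$
As $K\to\infty$, the number $K^2I_{1/K}(s)$ increases to $\kappa\|F'\|^2\|J\|^2$. So for given $F$, we can make $\Gamma$ arbitrarily small by the choice of $K$ and $\chi$.

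Write $w_i:=n_0^{-1/2}F(X_i)$. For large $m$ we have $w_i=h_i$ on the first $m$ and the last $m$ indices of the block. We call these indices its *margins*.

Let $T_\nu,\bar S_\nu$ be the independent copies of $T,\bar S$ in the different blocks. Define a field on the whole sample by $J(U_i)(\theta_nf(z_{\nu-1})+a_\nu w_i)$ on block $\nu$, and by $J(U_i)\theta_n\tilde f(x_i)$ on the remainder. The factor multiplying $J(U_i)$ is constant across adjacent margins. So the field stays admissible when the remaining edges with $|i-j|<m$ are added to the block graphs. Its divergence is $\sum_\nu a_\nu T_\nu-\theta_n\sum_i\tilde f(x_i)q(U_i)$. Consequently
$$\theta_n\Delta_n(\tilde f)=\mathbb E\Big(\sum_\nu a_\nu T_\nu\Bigm|\mathcal R\Big).$$
The $\bar S_\nu$ are $\mathcal R$-measurable, so
$$\limsup_n\mathbb E\Big(\theta_n\Delta_n(\tilde f)-\sum_\nu a_\nu\bar S_\nu\Big)^2\le\|f'\|^2\,\Gamma. \tag{6.22}$$
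We can take $\|F'-1\|$ arbitrarily small. Thus (6.19–6.22) prove that $\theta_n^2\operatorname{Var}\Delta_n(f)\to\tau^2$.

*Step 3: A larger block experiment.* Suppose that in each block we observe the local ranks and also the errors $E_i$ on the margins. Let $\mathcal G$ be the $\sigma$-field of these data for one block under the null model.

Apply the construction from the proof of Theorem 3.2 within this block, with $Y=E$ and the present vector $h$. Let $\mathcal A$ be the event that $i-i^*\le\eta n_0/2$ for all $i$, and now put
$$t_i:=1_{\mathcal A}\,(h_i-h_{i^*}).$$
For large $m$ this vanishes on the margins. By (6.1),
$$\mathbb P(\mathcal A^c)\le n_02^{-\eta Km/2},\qquad\mathbb E\big((t_i/\delta)^4\mid\tilde Y_i\big)\le Cn_0^{-2}. \tag{6.23}$$

Let $Q_a$ be the law of $(\tilde Y,Y+at)$. Let $\bar Q_a$ be its image under the map sending $(\tilde y,y)$ to $\Psi(\tilde y,y)$ and the margins of $y$. Then $\bar Q_0$ is the null law of the enlarged block data. For $|a|\le1$ and large $m$, (6.2) shows that $\bar Q_a$ is within $\mathbb P(\mathcal A^c)$ in total variation of their law under the trend $ah$.

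The score of $(Q_a)$ at zero is $S':=\sum_it_i\zeta_i$. We claim that $(S')^2$ is uniformly integrable, and that
$$\int\Big(\sqrt{dQ_a}-(1+aS'/2)\sqrt{dQ_0}\Big)^2=o(a^2)\quad\text{as }a\to0,\ m\to\infty. \tag{6.24}$$
To see this, take a bounded Lipschitz function $\varrho$ close to $\rho'/\rho$ in $L^2(\rho)$, and put
$$S'':=\delta^{-1}\sum_it_i\big(\varrho(Z_i)-\mathbb E(\varrho(Z_i)\mid\tilde Y_i)\big).$$
Conditional independence and (6.23) give
$$\mathbb E(S'-S'')^2\le C\big(m^{-2}+\|\varrho-\rho'/\rho\|_{L^2(\rho)}^2\big),\qquad\mathbb E(S'')^4=O(1).$$
This proves uniform integrability.

Let $r$ be the square root of the density of $Q_0$. Let $\mathsf T_a$ be the unitary shift which substitutes $y-at(\tilde y)$ for $y$. The derivative of $a\mapsto\mathsf T_ar$ in $L^2$ is $\mathsf T_a(S'r)/2$. So (6.24) follows if $\|\mathsf T_a(S'r)-S'r\|\to0$.

By unitarity and the preceding bounds, it suffices to check this with $S'$ replaced by $S''$, truncated at a fixed level $M$. The norm in question is then at most
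$$M\|\mathsf T_ar-r\|+|a|\,\|\varrho'\|_\infty\Big(\mathbb E\Big(\sum_it_i^2/\delta^2\Big)^2\Big)^{1/2}=O(|a|).$$
This proves (6.24).

Property (6.24) passes to $(\bar Q_a)$, with score $S^+:=\mathbb E(S'\mid\mathcal G)$; compare Le Cam and Yang (1988). Indeed, the singular part of $Q_a$ has mass $o(a^2)$ and can be neglected. Write the density of the other part as $(1+aA)^2$, so that $A-S'/2\to0$ in $L^2$. Its image has density
$$\big(1+a\,\mathbb E(A\mid\mathcal G)\big)^2+a^2\operatorname{Var}(A\mid\mathcal G).$$
The square root of this differs from $1+a\,\mathbb E(A\mid\mathcal G)$ by $o_p(a)$, and by at most $|a|\operatorname{Var}(A\mid\mathcal G)^{1/2}$. By uniform integrability, the difference is $o(a)$ in $L^2$.

*Step 4: Identification of $S^+$.* For a field $z$ of the variables $Y_i$ put $\Lambda(z):=\sum_i\zeta_iz_i-\operatorname{div}_Yz$. The change of variables $U_i=G(Y_i)$ gives
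$$\Lambda(h-w)=T+\delta^{-1}\sum_i(\rho'/\rho)(Z_i)(h_i-w_i). \tag{6.25}$$
The last term has mean zero given $(Y_i,\xi_i)_i$. It is bounded in $L^2$, because $|h_i-w_i|\le Cmn_0^{-3/2}$.

Condition on $(\xi_i)$ and on a value of $\tilde Y$ for which $\mathcal A$ occurs. The conditional density $p$ of $Y$ is carried by a box and vanishes on its boundary. On this box the change of variables is bi-Lipschitz, and $\Lambda(z)=-\operatorname{div}(pz)/p$.

If two neighbours have equal coordinates somewhere in the box, they are linked. Hence $z_i:=h_{i^*}-w_i$ is tangential to all facets meeting the box. Its components on the margins vanish. Apply Gauss' theorem to $pz$, multiplied by an arbitrary smooth function of the margins. This shows that $\mathbb E(1_{\mathcal A}\Lambda(z)\mid\mathcal G)=0$.

Since $S'=1_{\mathcal A}(\Lambda(h-w)-\Lambda(z))$ and $\mathbb P(\mathcal A^c)\to0$, we conclude from (6.25) that $S^+-\mathbb E(T\mid\mathcal G)\to0$ in $L^1$. Both $(S^+)^2$ and $\bar S^2$ are uniformly integrable, and $\bar S$ is $\mathcal G$-measurable. Thus (6.21) yields
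$$\limsup K^2\,\mathbb E(S^+-\bar S)^2\le\Gamma. \tag{6.26}$$

*Step 5: Conclusion.* Let $L^+$ be the likelihood ratio of $\bigotimes_\nu\bar Q_{a_\nu}$ with respect to $\bigotimes_\nu\bar Q_0$. By (6.19) and Step 3, the usual expansion for products of models which are differentiable in quadratic mean applies:
$$\log L^+=\sum_\nu a_\nu S_\nu^+-\frac12\sum_\nu a_\nu^2\,\mathbb E(S^+)^2+o_p(1).$$
The first sum satisfies Lindeberg's condition.

The enlarged block data and the errors in the remainder determine all local ranks. They do so through the same map for the trends $0$ and $\theta_n\tilde f$, because $\tilde f$ is constant across adjacent margins and on the remainder. The total variation errors from Step 3 add up to at most $n2^{-\eta Km/2}$. This tends to zero since $m/\log n\to\infty$.

Now let $F,K,\chi$ vary so slowly with $n$ that the preceding limit statements persist, while $\|F'-1\|\to0$, $\Gamma\to0$ and $\kappa(\chi)\to\kappa$. Then (6.20–6.22) and (6.26) give
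$$\log L^+=\theta_n\Delta_n(f)-\tau^2/2+o_p(1),\qquad\theta_n\Delta_n(f)\to_{\mathcal L}N(0,\tau^2).$$
The limit law of $L^+$ has mean one. So $L^+$ is uniformly integrable, and the singular part of the product measure is negligible. With (6.20) it follows that
$$dP_{\theta_nf}/dP_0-\mathbb E(L^+\mid\mathcal R)\to0\quad\text{in }L^1 .$$
Moreover, $L^+$ differs from an $\mathcal R$-measurable variable by $o_p(1)$. By uniform integrability, $\mathbb E(L^+\mid\mathcal R)-L^+\to0$ in $L^1$. This completes the proof. $\square$

### References

- ALHAKIM, A. (2026). Overlapping window tests for correlation and trend. arXiv:2607.13173
- BANDT, C. AND B. POMPE (2002). Permutation entropy: a natural complexity measure for time series. *Phys. Rev. Lett.* **88**, 174102
- BETKEN, A., G. MICALI AND J. SCHMIDT-HIEBER (2025). Ordinal patterns based change points detection. arXiv:2502.03099
- DÜMBGEN, L. (2002). Application of local rank tests to nonparametric regression. *J. Nonparametr. Statist.* **14**, 511–537
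- DÜMBGEN, L. AND V.G. SPOKOINY (2001). Multiscale testing of qualitative hypotheses. *Ann. Statist.* **29**, 124–152
- GIACOMIN, G., S. OLLA AND H. SPOHN (2001). Equilibrium fluctuations for $\nabla\varphi$ interface model. *Ann. Probab.* **29**, 1138–1172
- GIUNTI, A., C. GU AND J.-C. MOURRAT (2022). Quantitative homogenization of interacting particle systems. *Ann. Probab.* **50**, 1885–1946
- GRISVARD, P. (1985). *Elliptic Problems in Nonsmooth Domains.* Pitman, Boston
- HÁJEK, J. AND Z. ŠIDÁK (1967). *Theory of Rank Tests.* Academia, Prague
- HELFFER, B. AND J. SJÖSTRAND (1994). On the correlation for Kac-like models in the convex case. *J. Statist. Phys.* **74**, 349–409
- KIPNIS, C. AND S.R.S. VARADHAN (1986). Central limit theorem for additive functionals of reversible Markov processes and applications to simple exclusions. *Comm. Math. Phys.* **104**, 1–19
- LE CAM, L. AND G.L. YANG (1988). On the preservation of local asymptotic normality under information loss. *Ann. Statist.* **16**, 483–520
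- NADDAF, A. AND T. SPENCER (1997). On homogenization and scaling limit of some gradient perturbations of a massless free field. *Comm. Math. Phys.* **183**, 55–84
- ROMANO, J.P. AND M.A. TIRLEA (2024). Permutation testing for monotone trend. arXiv:2404.06239
- SHAH, N.B., S. BALAKRISHNAN, J. BRADLEY, A. PAREKH, K. RAMCHANDRAN AND M.J. WAINWRIGHT (2016). Estimation from pairwise comparisons: sharp minimax bounds with topology dependence. *J. Mach. Learn. Res.* **17**, 1–47
- STANLEY, R.P. (1986). Two poset polytopes. *Discrete Comput. Geom.* **1**, 9–23
- STUART, A. (1956). The efficiencies of tests of randomness against normal regression. *J. Amer. Statist. Assoc.* **51**, 285–287
- WAUDBY-SMITH, I. AND A. RAMDAS (2024). Estimating means of bounded random variables by betting. *J. Roy. Statist. Soc. B* **86**, 1–27
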